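# The Error Floor of Batch Gradient Descent under Arbitrary Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate approximate gradients must be when a smooth convex function is minimized by updating a few blocks of its argument at a time, in an arbitrary order. If all components are updated together, gradient errors of size $\epsilon$ leave a limiting error of order $\epsilon$ in the objective. We prove that with $m$ blocks the worst-case limiting error is of order $\epsilon^{1/2^{m-1}}$, so every additional block costs a square root. The upper and lower bounds agree up to an absolute constant. For functions that grow like the $q$-th power of the distance to the minimizer, with $q\ge3$, the exact exponent is $q/(1+2^{m-1}(q-2))$, and a single function attains it for all small $\epsilon$. Exponentially small exponents also occur for coordinate descent on positive definite quadratics.

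## 1 Introduction

### 1.1 Brief Literature Review

Let $J:\mathbb R^n\to\mathbb R$ be convex. Reddy and Vidyasagar [1] study Batch Stochastic Gradient Descent (BSGD), which is the recursion

$$\theta_{t+1}=\theta_t+\beta_t\,\mathbf e_{S(t)}\circ[-\nabla J(\theta_t)+\xi_{t+1}].\tag{1}$$

Here $\mathbf e_{S(t)}$ is the indicator vector of the update set $S(t)\subseteq[n]$, and $\circ$ is the componentwise product. Their formulation allows biased errors, because the gradient may be computed by finite differences. At the same time, it asks of the schedule only that

$$\sum_{t:\ j\in S(t)}\beta_t=\infty\qquad\text{for every } j\in[n].\tag{2}$$

Their theorems concern strongly convex functions and a summable bias. We ask what happens when the bias is small but persists.

For full updating, this question is well understood. Vanishing errors are treated in [2]. With persistent errors, the iterates approach a neighborhood of the minimum set [3, 4]. For convex functions on a region of diameter $R$, errors of norm $\epsilon$ cost $O(\epsilon R)$ in the objective [5, 6]. Inexact block methods have been analyzed for random sampling [7] and for the cyclic order [8]. Asynchronous stochastic approximation usually assumes comparable update frequencies [9] or a maximum-norm contraction [10].

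Arbitrary orders have been studied in the linear case, where a coordinate minimization is an orthogonal projection. Successive projections onto finitely many affine subspaces remain bounded [11, 12]. Projections onto linear subspaces have summable displacements [13], and explicit bounds for perturbed projections appear in [14, Appendix B.4]. The constants in these results depend on the angles between the subspaces, so they give no bound that is uniform over smooth convex functions.

Our upper bound uses thresholds indexed by sets of blocks. In the linear setting, this device is known from work on the polyhedral Skorokhod problem (see [15]), and it is also used in [14]. Repeated square roots are familiar from error bounds for semidefinite systems [16]. There they reflect slow growth away from the solution set, whereas ours occur at a fixed growth exponent.

We do not use the theorems of [1]. Their proofs in the first version rely on the inequality $\theta_i[\nabla J(\theta)]_i\ge0$, which fails for $J=\theta_1^2+\theta_1\theta_2+\theta_2^2$ at $(1,-3)$. The revised version samples the coordinates at random.

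### 1.2 Contributions of the Present Paper

Suppose every update set is a union of some of $m$ fixed blocks. Let $L$ be the Lipschitz constant of $\nabla J$, and let $R$ be the diameter of a sublevel set that contains the iterates. We show that the worst-case limiting value of $J(\theta_t)-\min J$ is, up to absolute constants,

$$LR^2\Big(\frac{\epsilon}{LR}\Big)^{2^{1-m}}.$$

Thus the floor tends to zero with $\epsilon$ uniformly over all functions, dimensions and schedules. However, each correct digit in the objective can require $2^{m-1}$ correct digits in the gradient. To our knowledge, neither bound was known.

We also find the exact exponent under a growth condition. Finally, when $S(t)$ may be any subset of $[n]$, we show that the best exponent lies between $2^{1-n}$ and $2^{3-n}$.

## 2 Error Floor Theorems for Batch Gradient Descent

Throughout, $\|\cdot\|$ is the Euclidean norm. The function $J$ is convex, has an $L$-Lipschitz gradient and bounded sublevel sets, and satisfies $\min J=0$. The set $[n]$ is partitioned into $m$ blocks, each $S(t)$ is a union of blocks, and $\nabla_iJ$ is the part of the gradient in block $i$. Every schedule is of this form with $m=n$. We assume that, for some $\epsilon>0$,

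$$0<\beta_t\le\frac1{4L},\qquad \sum_t\beta_t=\infty,\qquad \|\xi_{t+1}\|\le\epsilon.\tag{3}$$

Constant step sizes are permitted.

**Theorem 1.** *Let $a>0$, let $R\ge\operatorname{diam}\{J\le a\}$, and put*
$$\Delta=64\,LR^2\Big(\frac{\epsilon}{LR}\Big)^{2^{1-m}}.$$
*Every sequence satisfying (1) and (3) has the following properties.*

*(i) If $J(\theta_0)+\Delta\le a$, then $J(\theta_t)\le J(\theta_0)+\Delta$ for all $t$.*

*(ii) If (2) holds and $J(\theta_t)\le a$ for all large $t$, then $J(\theta_t)\le\Delta$ for all large $t$.*

Zero-mean noise of the kind considered in [1] does not raise this floor.

**Corollary 1.** *Replace $\xi_{t+1}$ in (1) by $\xi_{t+1}+\zeta_{t+1}$. Suppose $\theta_t,S(t),\zeta_t$ are adapted to a filtration $\{\mathcal F_t\}$, the step sizes are deterministic with $\sum\beta_t^2<\infty$, and*
$$E(\zeta_{t+1}\mid\mathcal F_t)=0,\qquad E(\|\zeta_{t+1}\|^2\mid\mathcal F_t)\le\sigma^2(1+\|\theta_t\|^2).$$
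*Then $\limsup J(\theta_t)\le\Delta$ almost surely on the event that (2) holds and $\limsup J(\theta_t)<a$.*

In the lower bounds, the origin minimizes $J$. We say that errors of size $\epsilon$ *sustain the level* $h$ if the following holds. For **every** step size sequence allowed by (3), there are deterministic update sets, each a single block, and deterministic errors, such that (2) and (3) hold and

$$\theta_0=0,\qquad \liminf_{t\to\infty}J(\theta_t)\ge h.$$

**Theorem 2.** *Let $m\ge2$, $L,R>0$ and $0<\epsilon\le LR$. There are a function $J$ on $\mathbb R^{2m}$, a partition into $m$ blocks, and a level $a$ with $\operatorname{diam}\{J\le a\}\le R$, such that errors of size $\epsilon$ sustain the level*
$$10^{-7}LR^2\Big(\frac{\epsilon}{LR}\Big)^{2^{1-m}},$$
*with all iterates in $\{J\le a\}$.*

The function in Theorem 2 depends on $\epsilon$. The next theorem concerns one fixed function.

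**Theorem 3.** *For $q\ge2$, let $\nu=q/(1+2^{m-1}(q-2))$. Consider the growth condition*
$$\|\theta\|\le K\,J(\theta)^{1/q}\quad\text{whenever }J(\theta)\le1.\tag{4}$$

*(i) Suppose (4) holds and $J(\theta_0)<1$. For all small $\epsilon$, every sequence satisfying (1)–(3) has $\limsup J(\theta_t)\le C\epsilon^\nu$, where $C$ depends only on $K,L,m,q$.*

*(ii) For each $m\ge2$ and $q\ge3$, there are a function $J$ on $\mathbb R^{2m}$ satisfying (4), a partition into $m$ blocks, and $C'>0$, such that errors of size $\epsilon$ sustain the level $C'\epsilon^\nu$ for all small $\epsilon$.*

For quartic growth, the floor is therefore $\epsilon^{4/(2^m+1)}$, compared with $\epsilon^{4/3}$ for full updating.

**Theorem 4.** *Let $n\ge4$ and $0<\epsilon\le1/8$, and let each coordinate be a block. There is a positive definite quadratic form $J$ on $\mathbb R^n$ with $L=2n$ for which errors of size $\epsilon$ sustain the level $\frac1{40}\epsilon^{2^{3-n}}$, with $\|\theta_t\|\le3n$ for all $t$.*

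Adding $\frac12(\|\theta\|-3n)_+^2$ to this quadratic leaves the iterates unchanged and bounds the sublevel sets independently of $\epsilon$. Hence, for $m=n$, the exponent in Theorem 1 cannot be increased beyond $2^{3-n}$.

## 3 Proofs

### 3.1 Preliminaries on Partial Minimization

For $I\subseteq[m]$, let $\theta^I$ be a minimizer of $J$ among the points that agree with $\theta$ outside the blocks in $I$. Put $J_I(\theta)=J(\theta^I)$. Thus $J_\emptyset=J$ and $J_{[m]}=0$.

**Lemma 1.** *Let $g=\nabla J(\theta^I)$, with blocks $g_i$.*

*(i) $\|\nabla J(\theta)-g\|^2\le2L\,(J(\theta)-J_I(\theta))$.*

*(ii) For every $d$, $\ J_I(\theta+d)\le J_I(\theta)+\sum_{i\notin I}\big(\langle g_i,d_i\rangle+\frac L2\|d_i\|^2\big)$.*

*(iii) If $J(\theta)\le a$ and $R\ge\operatorname{diam}\{J\le a\}$, then $J_I(\theta)-J_{I\cup\{i\}}(\theta)\le R\|g_i\|$ for $i\notin I$.*

*Proof.* We have $g_i=0$ for $i\in I$. By [17, Theorem 2.1.5], every $\theta'$ satisfies
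$$\frac1{2L}\|\nabla J(\theta')-g\|^2\le J(\theta')-J(\theta^I)-\langle g,\theta'-\theta^I\rangle\le\frac L2\|\theta'-\theta^I\|^2.$$
For (i), take $\theta'=\theta$. For (ii), obtain $\theta'$ by adding to $\theta^I$ the blocks $d_i$ with $i\notin I$. For (iii), take $\theta'=\theta^{I\cup\{i\}}$. Then only block $i$ contributes to the inner product, and both points lie in $\{J\le a\}$. ∎

### 3.2 Proof of Theorem 1

By rescaling, assume $L=R=1$. Some point at distance at most $1$ from a minimizer has $J=a$, so $a\le1/2$. Define
$$b_0=\epsilon^2,\qquad b_{k+1}=8\sqrt{b_k},\qquad D_I(t)=a-J_I(\theta_t).$$
Then $b_m=64(\epsilon^2/64)^{2^{-m}}\le\Delta$. If $b_m\le a$, then $\epsilon^2=b_0<\dots<b_m\le1$.

**Lemma 2.** *Let $b_m\le a$ and $|I|=k<m$. Suppose that $J(\theta_t)\le a$, and that $D_{I\cup\{i\}}(t)\ge b_{k+1}$ for all $i\notin I$. Let $T$ be the set of blocks outside $I$ that are updated at time $t$.*

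*(a) If $D_I(t)\ge3b_k$, then $D_I(t+1)\ge b_k$.*

*(b) If $D_I(t)<3b_k$, then $D_I(t+1)\ge D_I(t)+4\beta_tb_k|T|$.*

*In particular, $D_I(t)\ge b_k$ implies $D_I(t+1)\ge b_k$.*

*Proof.* Write $D=D_I(t)$, $g=\nabla J(\theta_t^I)$ and $d=\nabla J(\theta_t)-\xi_{t+1}$. Lemma 1(i) gives $\|d-g\|\le\sqrt{2D}+\epsilon$. Lemma 1(ii) and $\beta_t^2\le\beta_t$ give
$$D_I(t+1)\ge D+\frac{\beta_t}2\sum_{i\in T}\big(\|g_i\|^2-\|d_i-g_i\|^2\big).\tag{5}$$

In case (a), since $\beta_t\le1/4$, the right side is at least
$$D-\tfrac18(4D+2\epsilon^2)=D/2-\epsilon^2/4\ge b_k.$$

In case (b), Lemma 1(iii) gives $\|g_i\|\ge b_{k+1}-3b_k\ge5\sqrt{b_k}$ for $i\notin I$. Also $\|d-g\|\le(\sqrt6+1)\sqrt{b_k}\le4\sqrt{b_k}$. Hence each summand in (5) is at least $9b_k$. ∎

To prove (i), lower $a$ to $J(\theta_0)+\Delta$. At time $0$ we have $D_I\ge\Delta\ge b_{|I|}$ for all $I$. Suppose that $D_I(t)\ge b_{|I|}$ for all $I$. The case $I=\emptyset$ gives $J(\theta_t)\le a$. Lemma 2 then gives the same inequalities at time $t+1$ for $I\ne[m]$, while $D_{[m]}=a$ is constant. By induction, $J(\theta_t)\le a$ for all $t$.

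In (ii), there is nothing to prove if $a<b_m$. Otherwise, we show by downward induction on $|I|$ that $D_I(t)\ge b_{|I|}$ for all large $t$. This is true for $I=[m]$.

Suppose it is true for sets of size $k+1$, and let $|I|=k$. Then Lemma 2 applies from some time onward. If $D_I(t)<3b_k$ at all later times, then (b) and (2) give $D_I(t)\to\infty$, a contradiction. So $D_I$ reaches $3b_k$, and afterwards it stays at least $b_k$.

The case $I=\emptyset$ says that $J(\theta_t)\le a-\epsilon^2$ for all large $t$. We may now replace $a$ by $a-\epsilon^2$ and repeat the argument. After finitely many repetitions, $a<b_m\le\Delta$. ∎

*Proof of Corollary 1.* On the stated event, the iterates are bounded. The martingale $\sum_s\beta_s\mathbf e_{S(s)}\circ\zeta_{s+1}$ then has summable conditional variances, so it converges almost surely on that event. Put
$$\tilde\theta_t=\theta_t+\sum_{s\ge t}\beta_s\mathbf e_{S(s)}\circ\zeta_{s+1}.$$
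Then $\tilde\theta_t-\theta_t\to0$, and $\tilde\theta_t$ satisfies (1) with the errors $\xi_{t+1}+\nabla J(\tilde\theta_t)-\nabla J(\theta_t)$. Apply Theorem 1(ii) to a tail of this sequence with any $\epsilon'>\epsilon$, and let $\epsilon'\downarrow\epsilon$. ∎

### 3.3 Two Elementary Moves

The lower bounds are assembled from two kinds of moves. Each changes a single block $i$.

- A **glide** follows a rectifiable path on which $\|\nabla_iJ\|\le3\epsilon/4$.
- A **relaxation** takes some coordinates of block $i$ to values at which their partial derivatives vanish. On the coordinate box spanned by the two endpoints, we require that $J$ be a sum of functions of the individual moving coordinates, and that the rest of $\nabla_iJ$ have norm at most $\epsilon/2$.

**Lemma 3.** *Let the step sizes satisfy (3). Starting at any time, each move can be carried out exactly by finitely many steps of (1) on its block, with errors of norm at most $\epsilon$. The iterates stay on the path, or in the box.*

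*Proof.* On a glide, the error can be chosen to produce any displacement of the block of norm at most $\beta_t\epsilon/4$. Advance by this arc length at each step, shortening the last step as needed.

For a relaxation, use the error to cancel the partial derivatives of the coordinates that must stay fixed. Each moving coordinate then performs exact gradient descent on a convex function of one variable. Since $\beta_t\le1/L$, it moves toward its target without passing it. The absolute value of its derivative is nonincreasing, and it tends to zero because $\sum\beta_t=\infty$. Once these derivatives have joint norm at most $\epsilon/4$, the segment to the target is a glide. ∎

When $\nabla_iJ=0$, block $i$ can also **idle**: it is updated with zero error until the step sizes used sum to at least one. If every block idles infinitely often, then (2) holds.

### 3.4 A Chain of Ratchets

The idea of the construction is mechanical. A wedge of slope $F$ lifts a load $F$ using a force of only $F^2$, and one stroke of unit length gains a height of order $F$. Resetting the wedge loses only the compression of its support, which is also of order $F$. With suitable constants, the gain exceeds the loss. Each wedge is driven by a smaller copy of the same mechanism, and the smallest is driven by the gradient errors.

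Let $m\ge2$. The variables are $u,v,x_2,\dots,x_m,z_2,\dots,z_m$, and we abbreviate $z_1=u-v$. Block $1$ consists of $u$ and $z_2$. For $k\ge2$, block $k$ contains $x_k$, and also $z_{k+1}$ if $k<m$. The variable $v$ is added to block $2$.

Let $H(w)$ equal $0$ for $w\le0$, $w^2/2$ for $0\le w\le1$, and $w-1/2$ for $w\ge1$. Let $\varphi,\omega_2,\dots,\omega_m$ be even convex functions that vanish at $0$ and have Lipschitz derivatives, with each $\omega_k'$ bounded. Define
$$G=\varphi(z_m)+\sum_{k=2}^mH\big(x_k+\omega_k(z_{k-1})-z_k\big).\tag{6}$$
This function is convex and nonnegative, and its gradient is Lipschitz. Put
$$s_k=H'\big(x_k+\omega_k(z_{k-1})-z_k\big),\qquad \ell_k=s_{k+1}\,\omega_{k+1}'(z_k)\ \ (k<m),\qquad \ell_m=\varphi'(z_m).$$
Then
$$\partial_{x_k}G=s_k,\qquad \partial_{z_k}G=\ell_k-s_k\quad(k\ge2),\qquad \partial_uG=-\partial_vG=\ell_1.$$

Suppose that $r_1,\dots,r_m\in(0,1]$ and $F_1,\dots,F_m>0$ satisfy, with $W_k=\omega_k(2r_{k-1})$,
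$$\omega_k(r_{k-1})\ge2F_k,\qquad W_k\le r_k,\qquad (F_k+W_k)\,\omega_k'(2r_{k-1})\le F_{k-1}\qquad(2\le k\le m),\tag{7}$$
$$\varphi'(2r_m)\le F_m,\qquad F_1\le\epsilon/2.\tag{8}$$
Convexity gives $F_k\le W_k/4\le r_k/4$ for $k\ge2$. Let $\Omega$ be the convex set defined by
$$|u|,|v|\le r_1,\qquad |x_k|\le2r_k,\quad 0\le z_k\le2r_k,\quad z_k\ge x_k-F_k\qquad(2\le k\le m).$$
On $\Omega$ we have $s_k\le F_k+W_k$. Hence (7) and (8) give
$$|\ell_1|\le\epsilon/2,\qquad 0\le\ell_k\le F_k\quad(k\ge2).\tag{9}$$

Consider a point of $\Omega$ with $x_k\in[0,r_k]$, and put $\tau=x_k+\omega_k(z_{k-1})\in[0,2r_k]$. As a function of $z_k$, the quantity $\ell_k$ is continuous and nondecreasing, and it vanishes at $0$. So the equation $z_k+\ell_k=\tau$ has a unique solution, which is $1$-Lipschitz in $\tau$. We call it the **settled** value of $z_k$. By (9), at this value
$$\max(0,\tau-F_k)\le z_k\le\tau,\qquad \partial_{z_k}G=0.\tag{10}$$
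In particular, settling $z_k$ keeps the point in $\Omega$.

Call a point of $\Omega$ **$k$-ready** if $u=v$ and $x_j=z_j=0$ for $2\le j<k$.

**Lemma 4.** *Let $2\le k\le m$. Start at a $k$-ready point with $x_k=b\in[0,r_k]$ and, if $k<m$, with $x_{k+1}\in[0,r_{k+1}]$. There is a finite sequence of moves for $G$ within $\Omega$, called a $k$-stroke, with the following properties.*

*(a) It ends at a $k$-ready point with $x_k=z_k\in[b+F_k,\,b+W_k]$, and with $z_{k+1}$ settled if $k<m$.*

*(b) It changes no $x_j$ with $j>k$ and no $z_j$ with $j>k+1$, and $z_k\ge b-F_k$ throughout.*

*(c) Each of the blocks $1,\dots,k$ has zero gradient at the end of some move.*

*Proof.* Instructions concerning $z_{k+1}$ are omitted when $k=m$. For $k=2$, proceed as follows.

1. Settle $z_2$. By (9), this is a relaxation of block $1$. At its end $\nabla_1G=0$, because $z_1=0$.
2. Move $u$ through a distance $r_1$ within $[-r_1,r_1]$, keeping $z_2$ settled. By (9) and (10), this is a glide of block $1$. The final value $b'$ of $z_2$ satisfies $b+\omega_2(r_1)-F_2\le b'\le b+\omega_2(r_1)$. Hence $b'\in[b+F_2,b+W_2]$.
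3. Lower $x_2$ to $b'-\omega_2(r_1)\in[b-F_2,b]$, where $s_2=0$, and simultaneously settle $z_3$. No term of (6) contains both variables, and $|\partial_vG|\le\epsilon/2$. So this is a relaxation of block $2$.
4. Move $v$ to $u$, and then raise $x_2$ to $b'$. Throughout, $s_2=0$ and $z_3$ remains settled. This is a glide with $\nabla_2G=0$.

Now let $k\ge3$, and assume the lemma for $k-1$. The starting point is $(k-1)$-ready with $x_{k-1}=0$.

1. Repeat $(k-1)$-strokes until $x_{k-1}=z_{k-1}>r_{k-1}$. Each stroke gains at least $F_{k-1}$, so finitely many suffice. At the end, $z_{k-1}\le r_{k-1}+W_{k-1}\le2r_{k-1}$ and $z_k$ is settled. By (7) and (10), its value $b'$ lies in $[b+F_k,b+W_k]$.
2. Lower $x_{k-1}$ to $0$. Since $z_{k-2}=0$, we have $s_{k-1}=0$ throughout. Also $z_k$ remains settled and $\ell_1=0$. So this is a glide of block $k-1$.
3. Relax $z_{k-1}$ to $0$, where $\ell_{k-1}=s_{k-1}=0$. The other partial derivatives in block $k-2$ vanish throughout, because the point remains $(k-1)$-ready. The point is now $k$-ready, and $s_k=H'(b-b')=0$.
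4. Settle $z_{k+1}$. This is a relaxation of block $k$, because $s_k=0$. Then glide $x_k$ up to $b'$, with $\nabla_kG=0$.

In both cases, every path and box lies in $\Omega$. The variable $z_k$ moves only toward settled values computed with $x_k=b$, so (10) gives the inequality in (b). The remaining assertions were recorded in the steps above. ∎

After an $m$-stroke, $x_m$ may be lowered by a glide, since $s_m$ remains zero. Also, adding half the squared distance to a closed convex set does not affect moves that take place inside that set.

### 3.5 Proof of Theorem 2

By rescaling, it suffices to treat $L=16$ and $R=10$. Put
$$\eta=\tfrac12(\epsilon/160)^{2^{1-m}}\le\tfrac12,\qquad r_k=2^{k-m},\qquad F_k=\frac{r_k\,\eta^{2^{m-k}}}{288},\qquad \varphi(z)=\frac{F_mz^2}{4}.$$
Let $\omega_k(z)=2F_kz^2/r_{k-1}^2$ for $|z|\le2r_{k-1}$, continued along its tangent lines. Then
$$\omega_k(r_{k-1})=2F_k,\qquad W_k=8F_k,\qquad (F_k+W_k)\,\omega_k'(2r_{k-1})=72F_k^2/r_{k-1}=F_{k-1}.$$
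Moreover, $\varphi'(2)=F_m$ and $F_1\le\epsilon/160$. So (7) and (8) hold.

Let $J=G+\frac12\operatorname{dist}(\cdot,\Omega)^2$ and $a=1$. Since $\eta^{2^j}\le2^{-j-1}$ for $j\ge0$, both $|\omega_k'|$ and its Lipschitz constant are at most $1$. Each summand $H(\cdot)$ in (6) therefore has a $6$-Lipschitz gradient. Each variable occurs in at most two such summands, and the other two terms of $J$ contribute at most $1$ each. Thus $\nabla J$ is $16$-Lipschitz.

On $\Omega$ we have $\|\theta\|^2\le8\sum r_k^2\le32/3$ and $J\le F_m+\frac12\sum(9F_k)^2\le1$. The set $\{J\le1\}$ lies within distance $\sqrt2$ of $\Omega$, so its diameter is less than $10$.

Start at the origin and repeat $m$-strokes until $x_m\ge1$. From then on, alternate between lowering $x_m$ to $1$ and performing an $m$-stroke. By Lemma 4(c), every block can idle during every stroke, so (2) holds. By Lemma 4(b), eventually $z_m\ge1-F_m\ge3/4$ at all times. Hence
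$$\liminf J(\theta_t)\ge\frac{9F_m}{64}=\frac{(\epsilon/160)^{2^{1-m}}}{4096}.$$
Since $LR^2=1600$, this proves the theorem. ∎

### 3.6 Proof of Theorem 3

(i) Write $\gamma=2^{1-m}$ and $h=\limsup J(\theta_t)$. For small $\epsilon$, Theorem 1 with $a=1$ and $R=2K$ gives $h<1$. Apply Theorem 1(ii) with $a\in(h,1)$ and $R=2Ka^{1/q}$, and let $a\downarrow h$. This gives
$$h\le64L^{1-\gamma}(2Kh^{1/q})^{2-\gamma}\epsilon^\gamma.$$
Therefore $h\le C\epsilon^{q\gamma/(q-2+\gamma)}=C\epsilon^\nu$.

(ii) Put $p_k=1+2^{m-k}(q-2)$, so that $p_m=q-1\ge2$ and $p_{k-1}=2p_k-1$. Define
$$A_m=q\,2^{q-1},\qquad A_{k-1}=p_k2^{p_k}(1+2^{p_k+1})A_k^2.$$
On $[-1,1]$, let $\varphi(z)=|z|^q$ and $\omega_k(z)=2A_k|z|^{p_k}$. Continue these functions along their tangent lines. Set
$$J=G+\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2,\qquad \mathcal C=\{\theta:\ |\theta_j|\le3z_m\text{ for all }j\}.$$
This function does not depend on $\epsilon$. By projecting onto $\mathcal C$, we see that $\|\theta\|$ is at most a constant times $|z_m|+\operatorname{dist}(\theta,\mathcal C)$. This gives (4).

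For $0<r\le1/2$, take $r_k=r$ and $F_k=A_kr^{p_k}$ for all $k$. The first and third conditions of (7), and the first condition of (8), hold with equality. The condition $W_k\le r$ holds for small $r$, since $p_k\ge2$. Consequently, for small $\epsilon$, Lemma 4 is available at every scale
$$0<r\le r_\epsilon:=\big(\epsilon/(2A_1)\big)^{1/p_1}.$$
During an $m$-stroke at scale $r$ that starts from $x_m=r$, we have $z_m\ge3r/4$, and all coordinates are at most $2r$ in absolute value. So the stroke takes place in $\mathcal C$.

From the origin, glide first $z_m$ and then $x_m$ to a value $r_0\in(0,r_\epsilon)$ with $qr_0^{q-1}\le\epsilon/2$. Now repeat the following operation: perform an $m$-stroke at scale $r=x_m$, with every block idling once, and lower $x_m$ to $r_\epsilon$ if it exceeds that value. The resulting point is $m$-ready at the new scale, because the scale does not decrease.

Each stroke gains at least $A_mr_0^{q-1}$, so the scale equals $r_\epsilon$ after finitely many strokes. From then on, $J(\theta_t)\ge(3r_\epsilon/4)^q$. Since $q/p_1=\nu$, the proof is complete. ∎

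### 3.7 Proof of Theorem 4

Let $N=n-2$, and name the variables $x_0,x_1,z_1,\dots,z_N$. Put $\alpha_k=\frac14(8\epsilon)^{2^{-k}}\le\frac14$, so that $\alpha_1^2=\epsilon/2$ and $\alpha_{k+1}^2=\alpha_k/4$. With the subscripts of $x$ and $w$ read modulo $2$, define
$$w_j=x_j-\sum_{k\equiv j}z_k-\sum_{k\not\equiv j}\alpha_kz_k,\qquad J=\frac12\Big(w_0^2+w_1^2+\sum_{k=1}^N\alpha_k^2z_k^2\Big).$$
This form is positive definite, and its Hessian has trace at most $2n$. We have
$$\partial_{x_j}J=w_j,\qquad \partial_{z_k}J=\alpha_k^2z_k-w_k-\alpha_kw_{k+1},\qquad \partial_{z_k}^2J=1+2\alpha_k^2\in[1,2].$$
Say that a point is *at rest* if $w_0=w_1=0$ and all $z_k\in[0,2]$.

We claim that, from any point at rest, finitely many moves lead to a point at rest with $z_k\ge1$, without ever decreasing $z_k$ or changing $z_{k+1},\dots,z_N$.

For $k=1$, if $z_1<1$, raise it to $1$ in small increments, relaxing $x_0$ and $x_1$ after each one. Since $\alpha_1^2=\epsilon/2$, sufficiently small increments are glides.

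Assume the claim for $k$. While $z_{k+1}<1$, repeat the following cycle.

1. Reach a point at rest with $z_k=b\in[1,2]$.
2. Minimize $J$ over the pair $(x_k,z_k)$. Alternating relaxations converge to the minimizer, and two short glides then reach it exactly. At this point, $w_k=0$, $z_k=b/2$ and $w_{k+1}=\alpha_kb/2$.
3. Relax $z_{k+1}$. Its partial derivative is $\alpha_k(z_{k+1}/4-b/2)\in[-\alpha_k,-\alpha_k/4]$. So it increases by an amount between $\alpha_k/8$ and $\alpha_k$.
4. Relax $x_0$ and $x_1$. The point is again at rest.

Finitely many cycles give $z_{k+1}\ge1$, which proves the claim.

Starting from the origin, repeat the following forever. First reach a point at rest with $z_N\ge1$. Then, for each $k$ in turn, relax $z_k$, $x_0$ and $x_1$, letting each idle after its relaxation. Relaxing $z_k$ from rest multiplies it by a factor in $[15/16,1]$. Hence (2) holds, and eventually $z_N\ge15/16$ at all times. Therefore
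$$\liminf J(\theta_t)\ge\tfrac12\big(\tfrac{15}{16}\big)^2\alpha_N^2\ge\tfrac1{40}\,\epsilon^{2^{3-n}}.$$

It remains to bound the iterates. During the relaxations in step 2, we have $w_0^2+w_1^2+\alpha_k^2z_k^2\le4\alpha_k^2$. Together with the displacement bounds for the other moves, this gives $|z_k|\le2$ and $|w_j|\le1$ at all times. Thus $|x_j|\le2N+1$, and $\|\theta_t\|\le3n$. ∎

## 4 Computational Consequences

The statements in this section follow from the theorems, and no simulations are reported.

Suppose that, as in [1], partial derivatives are estimated by central differences with increment $c$. Let each function evaluation carry an arbitrary error of absolute value at most $\delta\le LR^2$, and make the usual choice $c=\sqrt{\delta/L}$. The truncation error in each coordinate is at most $Lc/2$. The evaluation errors can contribute any amount up to $\delta/c$ in absolute value.

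It follows that the gradient error has norm at most $\frac32\sqrt{nL\delta}$, and that every error of norm at most $\frac12\sqrt{L\delta}$ can occur. By Theorems 1 and 2, the worst-case floor is of order
$$LR^2\big(\delta/(LR^2)\big)^{2^{-m}},$$
apart from a factor $n^{2^{-m}}$ in the upper bound.

The effect is large even in low dimension. Take $n=7$ and $\epsilon=10^{-16}$ in Theorem 4, with the penalty described after its statement, and start at the minimizer. Under full updating, Theorem 1(i) with $m=1$, $a=1$ and $R=45$ keeps $J$ below $3\times10^{-13}$ for all admissible errors. Under a suitable schedule of single coordinates, errors of the same size eventually hold $J$ above $2\times10^{-3}$ forever.

## 5 Conclusions

We have determined the worst-case error floor of batch gradient descent on smooth convex functions when the schedule is required only to satisfy (2). The floor is governed by the number $m$ of separately scheduled blocks, and its exponent is exactly $2^{1-m}$. No choice of step sizes within (3) improves this exponent.

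The lower bounds use errors coordinated with a very unbalanced schedule, so they do not describe typical behavior under random sampling. For $n$ scalar blocks, we have located the exponent only between $2^{1-n}$ and $2^{3-n}$. Its exact value remains open.
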